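# THE PRICE OF INDEPENDENCE IN STOCHASTIC DISCRIMINATION AND BAGGING: LARGE-SAMPLE ERROR FOR ONE RECTANGLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic discrimination (SD), like bagging, combines independently generated weak classifiers. Its theory assumes that they are nearly uniform. We study what such ensembles can achieve without that assumption. There are $p$ binary features and two equally likely classes. One class, not known in advance, lies inside a rectangle and the other lies outside. An ensemble has at most $2^k$ members, each fitted in any way to its own $\kappa$ training points from each class and returning $k$ bits at a test point. The combining rule is arbitrary, and it may also use the coverage rates of $2^k$ prespecified sets, read with random error of size $2^{-k}$. Let $\kappa=\lceil p^\alpha\rceil$ and $k=\lceil p^\gamma\rceil$ with $\alpha\ge0$ and $0<\gamma<1/3$. For training sets with at least $64^k\kappa^2$ points per class, we prove that the minimax error is $\min\{1,p/(\kappa k^2)\}$ up to a factor $p^{o(1)}$. A single classifier attains error of order $p/\kappa$. In this range, therefore, an independent ensemble gains only about the square of the logarithm of its size, whereas one round of feedback gives an error exponentially small in $k$.

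*Key words and phrases.* Weak classifier, near uniformity, indiscernibility, subsampling, statistical query, minimax error.

**1. Introduction.** Stochastic discrimination (SD) builds a classification rule from a large number of random weak classifiers [Kleinberg (1990, 1996)]. Its theory rests on three properties. The weak classifiers must be *enriched*, covering one class more than the other. They must be *projectable* from training data to test data. Finally, they must be *uniform*, so that their small advantage is shared by all the points of a class.

Chen, Huang and Cheng (2003) gave a concrete version of the method. A candidate is a union of random rectangles, each placed around a random training point. It is retained if its coverage rates on the two classes differ enough, and the retained candidates are standardized and averaged. The candidates are generated independently. Those authors identify this as a basic difference from boosting [Schapire (1990)], and it is what makes the method parallel. Their analysis postulates near uniformity. Kleinberg (2000) instead forces uniformity, by letting earlier weak classifiers influence the choice of later ones.

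This leaves a basic question. Can independently generated weak classifiers, if they are well enough designed, be combined into a strong classifier without such feedback? The question applies equally to bagging and random forests with small subsamples [Breiman (1996, 2001) and Bühlmann and Yu (2002)].

We study it for the problem that seems most favorable to SD, in which a single rectangle in $\{0,1\}^p$ separates the classes. Each of $2^k$ weak classifiers may be any function of $\kappa$ training points from each class, and the combining rule is arbitrary. For large training sets, with $\kappa$ and $k$ growing as powers of $p$ and the power for $k$ below $1/3$, the minimax error is

$$\min\Big\{1,\frac{p}{\kappa k^2}\Big\}\,p^{o(1)}.$$

The lower bound also holds for ensembles of polynomial size. To reach error $\varepsilon\le1/5$ on large training sets, each member then needs $p/(\varepsilon(\log p)^{2+o(1)})$ points. Up to the logarithmic factor, it has enough data to be a strong classifier by itself.

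The closest earlier result is that of Dagan and Feldman (2020), which follows Daniely and Feldman (2019). They prove an exponential lower bound for learning large-margin halfspaces with nonadaptive statistical queries [Kearns (1998)]. Edmonds, Nikolov and Pitassi (2022) characterize agnostic learning in the same model. In these works each query is a function of one observation, which excludes weak classifiers fitted to subsamples. Lower bounds for functions of several observations are given by Blum, Kalai and Wasserman (2003), Steinhardt, Valiant and Wager (2016) and Feldman and Ghazi (2017). They concern problems such as parities, affine subspaces and DNF formulas, and they hold for sequential methods as well, so they do not measure the cost of independence. Lower bounds for parallel boosting [Karbasi and Larsen (2024) and Lyu, Wu and Yang (2024)] let an adversary supply the weak classifiers, whereas here the statistician designs them. The optimality theorem for bagging of Larsen (2023) uses subsamples of size proportional to the whole training set.

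Section 2 defines the classification rules. Section 3 constructs distributions that they cannot tell apart. Section 4 proves the lower and upper bounds and applies them to uniformity and to the SD algorithm. Section 5 concludes.

**2. Classification rules.** This section describes the problems and the ensembles.

2.1. *Rectangle problems.* The feature space is $F=\{0,1\}^p$. A *rectangle* is a subset obtained by prescribing the values of some coordinates. These are the nonempty traces on $F$ of rectangular regions in $\mathbb R^p$.

DEFINITION. A pair $(P_1,P_2)$ of class distributions on $F$ is a *rectangle problem* if $P_i(R)=1$ and $P_{3-i}(R)=0$ for some rectangle $R$ and some $i\in\{1,2\}$.

Neither $R$ nor $i$ is known. The training set consists of independent samples $TR_1$ and $TR_2$, of size $n$ each, from $P_1$ and $P_2$. The *coverage rate* $r(S,TR_i)$ is the proportion of $TR_i$ that lies in $S$. The *error* of a rule is its probability of misclassifying a new point $q$ whose class is 1 or 2 with equal probability. This probability is taken over the training set and all randomization as well.

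2.2. *Independent ensembles.* For positive integers $\kappa$ and $k$, a $(\kappa,k)$-*ensemble* is any rule of the form in Figure 1.

> 1. Draw a random seed $\omega$, independent of the data.
> 2. For $j=1,\dots,t$, where $t\le2^k$:
>    - (a) Draw $\kappa$ points at random from each of $TR_1$ and $TR_2$, with or without replacement, independently of $\omega$ and of the other members. These are the *anchors* of member $j$.
>    - (b) From $j$, $\omega$ and the anchors, form any function $h_j$ from $F$ to $\{0,1\}^k$.
> 3. From $\omega$, form a list of at most $2^k$ subsets of $F$. Read both coverage rates of each, with independent errors uniform on $[-\delta,\delta]$, where $\delta\ge2^{-k}$.
> 4. Classify $q$ by any function of $q$, $\omega$, $h_1(q),\dots,h_t(q)$ and the readings.
>
> FIG. 1. *A $(\kappa,k)$-ensemble.*

There is no limit on computation or on the complexity of $h_j$. The error $\delta$ plays the part of the tolerance of a statistical query. The definition relates to familiar methods as follows.

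- Bagging and random forests with subsamples of size at most $\kappa$ are covered, whatever the base learner. A member may validate or weight itself on some of its anchors.
- SD with candidates generated without reference to the data is covered by step 3, whatever the rules for retaining and weighting them. Candidates chosen from the list by means of anchors are covered too, since $h_j$ can name the choice. The anchored rectangles of Chen, Huang and Cheng (2003) are treated in Section 4.3.3.
- Boosting, uniformity forcing, stacking and validation of the combined classifier are not covered. They return to the data after the weak classifiers have been examined.

2.3. *The population experiment.* In the *population experiment*, all anchors are drawn independently from $P_1$ and $P_2$, and $P_i(S)$ replaces $r(S,TR_i)$ in step 3. Throughout, "distance" means total variation distance.

LEMMA 1. *Let $n\ge64^k\kappa^2$. For every $(P_1,P_2)$ and every $q$, the law of the input to step 4 is within distance $2^{-k}$ of its law in the population experiment.*

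PROOF. Shifting a rate by $x$ moves the law of its reading by at most

$$|x|/(2\delta)\le2^{k-1}|x|.\tag{1}$$

There are at most $2^{k+1}$ readings, and $E|r(S,TR_i)-P_i(S)|\le1/(2\sqrt n)$. Replacing all the rates by population rates therefore costs at most $4^k/(2\sqrt n)\le2^{-k-1}$. The probability that some training observation is drawn twice as an anchor is at most $4^k\kappa^2/n\le2^{-k-1}$. Given that none is, the anchors are independent draws from their class distributions. □

Some condition on $n$ is needed for a lower bound. If $n$ is small compared with $2^k$, the members can spell out the whole training set to the combining rule.

**3. Indiscernible distributions.** We construct two distributions on a block of coordinates. The first always violates a hidden rectangle, and the second usually satisfies it. A set will be shown to have nearly the same probability under both, even when it is chosen with the help of many observations.

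Fix positive integers $d\le J$ and put

$$m=40d^2,\qquad D=\big\lceil\sqrt{\log_2d}\,\big\rceil+5,\qquad L=2^{5D}J,\qquad \rho=2^{-3D}/J.\tag{2}$$

Here $d$ will control the accuracy and $J$ the number of observations.

3.1. *The number of violations.* The first lemma uses interpolation at squares, as in the dual polynomials of Špalek (2008) and Bun and Thaler (2015). We also need an exponential moment.

LEMMA 2. *There are probability laws $\mu$ and $\nu$ on $\{0,1,\dots,m\}$ such that* (a) *$\mu(0)=0$ and $\nu(0)\ge0.9$;* (b) *their moments of order at most $d$ agree;* (c) *$Ee^{u/(80d)}\le2$ when $u$ has either law.*

PROOF. Let $V=\{1\}\cup\{40i^2:1\le i\le d\}$. By Lagrange's formula, every polynomial $f$ of degree at most $d$ satisfies

$$f(0)=\sum_{v\in V}c_vf(v),\qquad c_v=\prod_{v'\in V\setminus\{v\}}\frac{v'}{v'-v}.$$

Here $c_1>0$, and

$$|c_{40i^2}|=\frac{2}{40i^2-1}\cdot\frac{(d!)^2}{(d-i)!\,(d+i)!}\le\frac{2}{39i^2}\,e^{-i^2/(2d)},\tag{3}$$

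because the ratio of factorials equals $\prod_{j=1}^i(1-i/(d+j))$.

Write $c^+$ and $c^-$ for the positive and negative parts of $c$. Taking $f=1$ gives $\sum c_v^+=1+\sum c_v^-$. Call this number $Z$. By (3), $1\le Z\le1+\pi^2/117<1.09$. Put $\mu(v)=c_v^+/Z$ and $\nu(v)=c_v^-/Z$ for $v\in V$, and $\nu(0)=1/Z$. Then (a) and (b) hold. By (3), the expectation in (c) is at most $e^{1/80}+\pi^2/117<2$. □

3.2. *Hiding one violation.* A *slot* consists of $(D+1)L$ coordinates, with $L$ at each of the *levels* $\ell=0,1,\dots,D$. The coordinates of level 0 are *forbidden*. We define two laws for the contents of a slot.

Under law $A$, the coordinates are independent, and one of level $\ell$ equals 1 with probability $1-e^{-\rho\ell}$.

To sample from law $B$, first sample from $A$. At each odd level $\ell$, change $\binom D\ell$ ones to zeros. At each even level $\ell$, change $\binom D\ell$ zeros to ones. The coordinates to be changed are chosen uniformly among those eligible. If some level has too few eligible coordinates, just change one uniformly chosen forbidden coordinate to 1.

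Thus all forbidden coordinates are 0 under $A$, and exactly one of them is 1 under $B$. A 1 in a coordinate where other observations show none would normally be evidence of a violation. The changes at the other levels cancel this evidence to order $D$. The device adapts the moment matching used in lower bounds for the number of distinct elements [Raskhodnikova, Ron, Shpilka and Smith (2009)].

LEMMA 3. *Consider a matrix with independent rows. Apart from the first row, at most $J$ rows have law $A$ and the remaining $h$ rows have law $B$. Permute the columns uniformly at random. Changing the law of the first row from $A$ to $B$ moves the law of the permuted matrix by at most*

$$\frac1{640d}+\frac h{320J}.$$

PROOF. It suffices to couple the two matrices so that, except with the stated probability, they have the same multiset of columns.

Draw $x$ from $A$, and obtain $x'$ from it as in the definition of $B$. At each level the number of eligible coordinates is binomial with mean at least $L\rho/2=2^{2D-1}$, and at most $2^D$ are needed. By the Chernoff bound, some level has too few with probability at most $(D+1)\exp(-2^{2D-4})\le2^{-D^2}$.

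Suppose that this does not happen, and condition on $x$ and $x'$. Let $G_-$ be the set of coordinates changed to 0 and $G_+$ the set changed to 1. Since

$$\sum_{\ell=0}^D(-1)^\ell\binom D\ell\ell^j=0\qquad(0\le j<D),\tag{4}$$

the two sets have the same size, and their levels have the same power sums of every order below $D$. In particular, the levels in each set add up to $\Lambda=D2^{D-2}$.

Let $J_0\le J$ be the number of other rows with law $A$. Represent each of their entries as the indicator that a cell is nonempty, where the cells contain independent Poisson numbers of points, with mean $\rho\ell$ at level $\ell$. The total number of points in the columns $G_-$ is Poisson with mean $J_0\rho\Lambda\le2^{-D}$, and the same holds for $G_+$. Given that the total is $j$, the points are independent. Each chooses a uniform row and, independently, a column with probability proportional to its level.

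The multiset of columns is determined by the rows of the points and by the partition of the points according to their columns. The probability of any given partition is $\Lambda^{-j}$ times a symmetric polynomial of degree $j$ in the levels. Such a polynomial is a function of the first $j$ power sums, so by (4) it has the same value for $G_-$ and $G_+$ when $j<D$. The total is at least $D$ with probability at most $(2^{-D})^D$. Hence, in these $J_0$ rows, the laws of the multisets of columns in $G_-$ and in $G_+$ are within distance $2^{-D^2}$.

The entries of these rows are independent. We can therefore couple two copies of the $J_0$ rows so that they agree outside $G=G_-\cup G_+$ and, except with probability $2\cdot2^{-D^2}$, each copy has in $G_-$ the multiset of columns that the other has in $G_+$.

Use the same $h$ rows of law $B$ in both matrices. By symmetry, such a row has a 1 at a given coordinate of level $\ell$ with probability at most $\rho\ell+\binom D\ell/L$. It thus has a 1 somewhere in $G$ with probability at most

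$$2\Lambda\rho+\frac{4^D}L=\frac{D2^{-2D-1}+2^{-3D}}J\le\frac1{320J}.$$

If all $h$ rows vanish on $G$ and the coupling above succeeds, the matrices with first rows $x$ and $x'$ have the same multiset of columns. Finally, $3\cdot2^{-D^2}\le1/(640d)$ by (2). □

3.3. *Indiscernibility.* A *block* consists of $m$ slots. A *key* $w$ is a list of $m$ permutations, one for the coordinates of each slot.

For a law $\pi$ on $\{0,\dots,m\}$, define a law $Q_\pi^w$ for the block as follows. Draw $u$ from $\pi$, and draw $z\in\{0,1\}^m$ uniformly among the vectors with $u$ ones. Fill the slots independently, using $A$ where $z_j=0$ and $B$ where $z_j=1$. Then apply $w$. We call $z$ the *pattern* of the block. The images of the level 0 coordinates are the forbidden coordinates of the key, and exactly $u$ of them equal 1. Write $Q_0^w$ when $\pi$ is concentrated at 0.

The next lemma turns agreement of moments into indiscernibility, in the spirit of the pattern matrix method [Sherstov (2011)]. The additional feature is that the test function may depend on other observations made with the same key.

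LEMMA 4. *Let $w$ be a uniformly random key. Let $Y$ be a list of at most $J-1$ blocks that are independent given $w$, each with a prescribed one of the laws $Q_0^w$, $Q_\mu^w$ and $Q_\nu^w$. For every function $\varphi$ with values in $[0,1]$,*

$$E\Big|\int\varphi(Y,x)\,(Q_\mu^w-Q_\nu^w)(dx)\Big|\le1.5\cdot2^{-d/4}.$$

PROOF. First allow the list to have up to $J$ blocks. Let $x$ be a further block, with law $Q_\mu^w$ or $Q_\nu^w$. We claim that the two resulting laws of $(x,Y)$, averaged over $w$, are within distance $2^{-d/2}$.

Condition on the patterns of the blocks in $Y$. Let $h_j$ be the number of these patterns with a 1 in position $j$, and let $H=\sum_jh_j$. Given also the pattern $z$ of $x$, the slots of $(x,Y)$ are independent, and slot $j$ has a law $K_j^{z_j}$. Let $\eta_j$ be the distance between $K_j^0$ and $K_j^1$. By Lemma 3,

$$\sum_j\eta_j\le\frac d{16}+\frac H{320J}.$$

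Write $K_j^{z_j}=(1-\eta_j)C_j+\eta_jC_j^{z_j}$, where $C_j$, $C_j^0$ and $C_j^1$ are probability laws. We can then generate $(x,Y)$ by first choosing a set $I$ of slots, independently of $z$, that contains each $j$ independently with probability $\eta_j$. Given $I$, the law of the data depends on $z$ only through $(z_j)_{j\in I}$.

Given $u$, a product of $i$ distinct coordinates of $z$ has mean $\binom ui/\binom mi$. By Lemma 2(b), $(z_j)_{j\in I}$ therefore has the same law under $\mu$ and $\nu$ whenever $|I|\le d$. So the conditional distance is at most

$$\Pr(|I|>d)\le2^{-d}\prod_j(1+\eta_j)\le2^{-d}e^{d/16}e^{H/(320J)}.$$

Now $H$ is a sum of at most $J$ independent variables $u$, each satisfying the bound of Lemma 2(c). Since $d/(4J)\le1$, Jensen's inequality gives $Ee^{u/(320J)}\le2^{d/(4J)}$. Averaging over the patterns bounds the distance by $2^{-d}e^{d/16}2^{d/4}\le2^{-d/2}$, which proves the claim.

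The expected square of the integral in the lemma is

$$E\iint\varphi(Y,x)\varphi(Y,x')\,(Q_\mu^w-Q_\nu^w)(dx)\,(Q_\mu^w-Q_\nu^w)(dx').$$

Split this into two terms according to the law of $x'$, and append $x'$ to $Y$. By the claim, each term is at most $2^{-d/2}$ in absolute value. The Cauchy–Schwarz inequality completes the proof. □

**4. Performance of independent ensembles.** We now prove the lower bound, then an upper bound, and then discuss their consequences.

4.1. *The lower bound.* The proof uses two blocks, either of which may be the one that determines the class. This arrangement is taken from Dagan and Feldman (2020).

THEOREM 1. *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/5$, $k\ge\max\{2,\log_2p\}$ and $n\ge64^k\kappa^2$. If*

$$p\ge k^2(\varepsilon\kappa+k)\exp\big(C\sqrt{\log k}\,\big),\tag{5}$$

*then every $(\kappa,k)$-ensemble has error greater than $\varepsilon$ on some rectangle problem in $\{0,1\}^p$.*

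PROOF. Put $\theta=5\varepsilon$, $d=16k$ and $J=\lceil15\varepsilon\kappa\rceil+d+2$. We use two blocks and two extra coordinates, which makes $2+80d^2(D+1)2^{5D}J$ coordinates in all. For a suitable $C$, (5) implies that this number is at most $p$. In particular $J+2\le p\le2^k$ and $k\ge5$. Any remaining coordinates are always 0. Let $e_i$ be the point whose only 1 is in the $i$th extra coordinate.

*The problems.* Give the blocks independent uniform keys $w_1$ and $w_2$. For $a\in\{1,2\}$, define problem $a$ as follows. A point of class $i$ equals $e_i$ with probability $1-\theta$. Otherwise it is *ordinary*: its extra coordinates are 0, and its blocks are independent with the laws below.

| | Class 1 | Class 2 |
|---|---|---|
| Problem 1 | $Q_0^{w_1}\times Q_\nu^{w_2}$ | $Q_\mu^{w_1}\times Q_0^{w_2}$ |
| Problem 2 | $Q_0^{w_1}\times Q_\mu^{w_2}$ | $Q_\nu^{w_1}\times Q_0^{w_2}$ |

Let $R_a$ be the rectangle on which the forbidden coordinates of block $a$ and the extra coordinate $3-a$ all vanish. In problem $a$, class $a$ lies in $R_a$. The other class lies outside $R_a$, because $\mu(0)=0$. Thus both are rectangle problems, for all keys.

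Let $Q_*=Q_0^{w_1}\times Q_0^{w_2}$, with the other coordinates equal to 0. In problem $a$, the law of class $a$ is at least $0.9\,\theta Q_*$. So points drawn from $Q_*$ belong to class 1 in the first problem and to class 2 in the second.

*The members.* Work in the population experiment, with $q$ drawn from $Q_*$. Given $(w_1,w_2,\omega,q)$, the values $h_j(q)$ and the readings are all independent. We bound the expected distance between their conditional laws in the two problems, one at a time.

Fix a member $j$ and a value $y\in\{0,1\}^k$. Change the laws of its $2\kappa$ anchors from problem 1 to problem 2 one after another. Consider a step at which an anchor of class $i$ is changed. Only its block $3-i$ is affected, and only if the anchor is ordinary.

Condition on $\omega$, on $w_i$, on which of the other anchors are ordinary, and on block $i$ of these anchors and of $q$. This leaves $w_{3-i}$ uniform. Let $Y$ list block $3-i$ of $q$ and of the other ordinary anchors. Given also $w_{3-i}$ and $Y$, the step changes the probability that $h_j(q)=y$ by

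$$\pm\,\theta\int\varphi(Y,x)\,\big(Q_\mu^{w_{3-i}}-Q_\nu^{w_{3-i}}\big)(dx).$$

Here $\varphi(Y,x)$ is the probability that $h_j(q)=y$ when the changed anchor is ordinary and its block $3-i$ equals $x$. The function $\varphi$ does not depend on $w_{3-i}$.

Lemma 4 applies if at most $J-2$ of the other anchors are ordinary. By Markov's inequality, this fails with probability at most $(1+\theta)^{2\kappa}2^{-(J-2)}\le2^{-d}$. The expected absolute change in one step is therefore at most $2.5\,\theta\,2^{-d/4}$. Summing over the steps and over $y$, the expected distance for member $j$ is at most

$$\tfrac12\cdot2^k\cdot2\kappa\cdot2.5\,\theta\,2^{-d/4}\le2^kJ\,2^{-d/4}.$$

*The readings.* Apply Lemma 4 in the same way with an empty list $Y$. The probability of a listed set under a given class differs between the problems by at most $1.5\cdot2^{-d/4}$ in expectation. By (1), all the readings together contribute at most $2\cdot4^k2^{-d/4}$.

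*The error.* The laws of the input to step 4 in the two problems are thus within distance

$$4^k(J+2)2^{-d/4}\le2^{-k}$$

in the population experiment. By Lemma 1, they are within distance $3\cdot2^{-k}$ in the actual experiment. Let $\pi_a$ be the probability in problem $a$ that $q$ is not assigned to class $a$. Then $\pi_1+\pi_2\ge1-3\cdot2^{-k}$. The error, averaged over the keys and over $a$, is at least

$$\frac{0.9\,\theta}2\cdot\frac{\pi_1+\pi_2}2\ge\frac98\,\varepsilon\,(1-3\cdot2^{-k})>\varepsilon.$$

Some choice of the keys and of $a$ gives the required problem. □

The proof allows the combining rule to know both keys. The ensemble may therefore know the two candidate rectangles exactly and still be unable to tell which of them separates the classes.

4.2. *The upper bound.* The factor $k^2$ in (5) can be attained up to logarithms. The construction uses the Chebyshev approximation to a conjunction [Nisan and Szegedy (1994)]. It also uses observations to reduce the number of coordinates that matter for a typical point, an idea that appears in Diakonikolas, Kane and Ren (2025).

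THEOREM 2. *There is an absolute constant $C'$ with the following property. Let $p\ge2$ and $0<\varepsilon\le1/2$. If*

$$k\ge C'\Big(1+\frac p{\varepsilon\kappa}\Big)^{1/2}\log p\,\log(1/\varepsilon),\tag{6}$$

*then some $(\kappa,k)$-ensemble has error at most $\varepsilon$ on every rectangle problem in $\{0,1\}^p$, for all $n\ge64^k\kappa^2$.*

PROOF. Work in the population experiment. Put $s=\lceil8p/(\varepsilon\kappa)\rceil$, $\tau=\varepsilon/16$ and $\delta=2^{-k}$. List the $2p$ sets $\{x:x_c=v\}$, and let $W_i$ be the collection of pairs $(c,v)$ whose reading for class $i$ is at most $\delta$. It contains every pair of probability 0 under $P_i$, and only pairs of probability at most $2\delta$. Condition on the readings.

Given $\kappa$ anchors from class $i$, call coordinate $c$ of a point $x$ *new* if no anchor has the value $x_c$ there. Call it *bad* if it is new and $(c,x_c)\in W_i$. Say that $x$ is *light* if it has at most $s$ new coordinates. Let $\sigma_i(x)$ be the probability, over the anchors, that $x$ is light and has no bad coordinate.

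Since $y(1-y)^\kappa\le1/(2\kappa)$ on $[0,1]$, a point from $P_i$ has at most $p/\kappa$ new coordinates on average. Hence, for both values of $i$,

$$\int(1-\sigma_i)\,dP_i\le\frac p{\kappa s}+4p\delta.\tag{7}$$

Put $b_i=\int\sigma_i\,dP_{3-i}$. If class $i$ is the one inside the rectangle, every point outside the rectangle has a bad coordinate almost surely, and so $b_i=0$.

We now estimate $b_i$ and $\sigma_i(q)$. Let $g=\lceil\sqrt s\log_2(4/\tau)\rceil$, let $T_g$ be the Chebyshev polynomial, and put

$$f(u)=\frac{T_g(1+(1-u)/s)}{T_g(1+1/s)}=\sum_{l=0}^gf_lu^l.$$

The denominator is at least $\frac12(1+s^{-1/2})^g\ge2/\tau$. Thus $f(0)=1$ and $|f(u)|\le\tau/2$ for $1\le u\le s$. The absolute values of the coefficients of $T_g$ add up to at most $3^g$, so $\sum|f_l|\le9^g$.

The seed assigns to each of $2^k$ members its own independent uniform coordinates $c_1,\dots,c_g$. For each $i$, the member uses its class $i$ anchors to examine two points $x$, namely $q$ and its first anchor from class $3-i$. It reports whether $x$ is light, the values of $x$ at $c_1,\dots,c_g$, and which of these coordinates are new. This takes $4(2g+1)$ bits. The combining rule computes

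$$\mathbb 1\{x\text{ is light}\}\sum_{l=0}^gf_l\,p^l\,\mathbb 1\{c_1,\dots,c_l\text{ are all bad}\}.\tag{8}$$

If $x$ has $u$ bad coordinates, the mean of (8) over $c_1,\dots,c_g$ is $\mathbb 1\{x\text{ is light}\}f(u)$. Its overall mean is therefore within $\tau/2$ of $\sigma_i(q)$ or of $b_i$, according to the choice of $x$. Its absolute value is at most $(9p)^g$. Average (8) over the members to obtain $\hat\sigma_i(q)$ and $\hat b_i$. By Chebyshev's inequality, all four estimates are accurate to within $\tau$, except with probability $16(9p)^{2g}\tau^{-2}2^{-k}$.

Choose the $i$ with the smaller $\hat b_i$. This choice does not depend on $q$. Assign $q$ to class $i$ if $\hat\sigma_i(q)\ge1/2$, and to the other class otherwise. When the estimates are accurate, $b_i\le2\tau$. A point of class $i$ is then misclassified only if $\sigma_i(q)\le3/4$, and a point of the other class only if $\sigma_i(q)\ge1/4$. By (7), Markov's inequality and Lemma 1, the error in the actual experiment is at most

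$$\frac{2p}{\kappa s}+4\tau+\big(8p+1+16(9p)^{2g}\tau^{-2}\big)2^{-k}.$$

The first two terms are each at most $\varepsilon/4$. For a suitable $C'$, (6) makes the last term at most $\varepsilon/2$, and it also gives $4(2g+1)\le k$ and $2p\le2^k$. □

4.3. *Convergence rate, uniformity and the SD algorithm.*

4.3.1. *Convergence rate.* Let $e^*(p,\kappa,k,n)$ be the infimum, over $(\kappa,k)$-ensembles, of the worst-case error over rectangle problems.

THEOREM 3. *Fix $\alpha\ge0$ and $0<\gamma<1/3$, and let $\kappa=\lceil p^\alpha\rceil$ and $k=\lceil p^\gamma\rceil$. As $p\to\infty$, uniformly in $n\ge64^k\kappa^2$,*

$$e^*(p,\kappa,k,n)=p^{\min\{0,\,1-\alpha-2\gamma\}+o(1)}.$$

PROOF. Write $G=\exp(C\sqrt{\log k})=p^{o(1)}$. For large $p$ we have $2k^3G\le p$, so Theorem 1 applies with $\varepsilon=\min\{1/5,\ p/(2\kappa k^2G)\}$. This gives the lower bound. The upper bound is trivial if $1-\alpha-2\gamma\ge0$. Otherwise take $\varepsilon=p^{1-\alpha-2\gamma+\xi}$ with $\xi>0$ small. Then (6) holds for large $p$, and Theorem 2 applies. □

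Theorems 1 and 2 can also be read as bounds on the size of an ensemble. Fix an error level $\varepsilon\le1/5$ and let the training set be large. For $1/3<\alpha<1$, the least sufficient value of $2^k$ is $\exp(p^{(1-\alpha)/2+o(1)})$. For $\alpha\le1/3$, it is at least $\exp(p^{1/3-o(1)})$.

Two comparisons show that the cost comes from independence. First, one classifier fitted to $\kappa$ points from each class already has error $O(p/\kappa)$. It takes the smallest rectangle containing one of the two samples, choosing a sample for which this rectangle misses the other.

Second, one round of feedback removes the need for anchors. With $W_i$ as in the proof of Theorem 2, let $\hat R_i$ be the set of points $x$ with no $(c,x_c)\in W_i$. This is the classical elimination rule [Valiant (1984) and Kearns (1998)]. Now read $P_2(\hat R_1)$ and $P_1(\hat R_2)$, and classify by the rectangle with the smaller reading. In the population experiment, the two class errors are at most $4p\delta$ and $2\delta$. So $2p+2$ sets, examined in two rounds, give error at most $(2p+1)2^{-k}$.

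4.3.2. *Enrichment and uniformity.* Enrichment is easy to obtain in a rectangle problem. Take one anchor $x$ from class 1, one anchor $x'$ from class 2 and a uniform coordinate $c$, and put $X(q)=(x_c-x'_c)(2q_c-1)$. Let $\Delta_c$ be the difference of the class means of coordinate $c$. Then $\sum_c|\Delta_c|\ge1$, and so

$$\frac12\Big(\int EX\,dP_1-\int EX\,dP_2\Big)=\frac1p\sum_c\Delta_c^2\ge\frac1{p^2}.$$

The role of near uniformity in Theorem 1 of Chen, Huang and Cheng (2003) is to turn an advantage on average into an advantage at individual points. For weak classifiers built from subsamples, the second kind can be exponentially smaller than the first.

COROLLARY 1. *Suppose that a randomized rule forms $X:F\to[-1,1]$ from $\kappa$ independent points of each class, and let $\beta>0$. Suppose that in every rectangle problem, and for $i=1,2$, we have $(-1)^{i+1}EX(q)\ge\beta$ on a set of $P_i$-probability at least $0.9$. Then $\beta\le3\cdot2^{-k/2}$ for every integer $k\ge\max\{2,\log_2p\}$ that satisfies* (5) *with $\varepsilon=1/5$.*

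PROOF. Use the seed to round $X(q)$ to a random sign with mean $X(q)$, and take the majority of $t=\lceil8/\beta^2\rceil\le9/\beta^2$ independent copies. By Hoeffding's inequality, the error in the population experiment is at most $0.1+e^{-4}$. If $t\le2^k$, Lemma 1 gives an actual error below $1/5$ for large $n$, since $k\ge5$. This contradicts Theorem 1. □

For $\kappa\le p^\alpha$ with fixed $\alpha<1$, the pointwise advantage is thus at most $\exp(-p^{\min\{1/3,(1-\alpha)/2\}-o(1)})$.

4.3.3. *The SD algorithm.* Consider the algorithm in Figure 2 of Chen, Huang and Cheng (2003), with its tuning constants $\lambda,a,b,\beta$ fixed in advance and the endpoints of each rectangle drawn independently and uniformly from their ranges. Let it generate at most $T$ candidates, whether retained or not. Let each be built by adding rectangles one at a time, up to a maximum of $M$. Suppose that the two coverage rates of each partial union are read with independent errors uniform on $[-\delta,\delta]$, where $0<\delta\le1$.

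COROLLARY 2. *Fix $0<\gamma<1/3$, and let $p$ be sufficiently large. If $M\log_2(2TM/\delta)\le p^\gamma$, then for every sufficiently large $n$ this algorithm has error greater than $1/6$ on some rectangle problem.*

PROOF. The test point lies in the smallest rectangle containing the training set, except with probability $p/n$. On that rectangle, each rectangle of the algorithm can be written as $\{x:x_I=y_I\}$. Here $y$ is its anchor, and $I$ contains each coordinate independently with probability $2/(\lambda+1)$, independently of $y$.

Let $N=\lceil\log_2(128TM^2/\delta)\rceil$. For each rectangle, let the seed supply the class of its anchor, the set $I$, and a uniformly random function $\psi$ from $\{0,1\}^I$ to $\{0,1\}^N$. Replace the rectangle by $\{x:\psi(x_I)=\psi(y_I)\}$. This set contains the original one, and it contains any other given point with probability $2^{-N}$.

The replacement raises each coverage rate by at most $M2^{-N}$ in expectation. By the bound $|x|/(2\delta)$ in (1), it moves the law of all the readings by at most $TM^22^{-N}/\delta$. It alters the membership of $q$ in some rectangle with probability at most $TM2^{-N}$. In all, the error changes by at most $1/64+p/n$.

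The modified algorithm is an $(M,k)$-ensemble with $k=\lceil9p^\gamma\rceil$. Indeed, each member reports its $M$ values $\psi(y_I)$, which take $MN\le8p^\gamma$ bits. The list in step 3 contains every partial union that any member could report, and it has at most $TM2^{MN}\le2^k$ entries. The combining rule can then carry out the rest of the algorithm. For large $p$, Theorem 1 applies with $\varepsilon=1/5$, and $1/5-1/64-p/n>1/6$ for large $n$. □

**5. Conclusion.** For a single rectangle in binary features and a large training set, we have found the exponent of the minimax error of independent ensembles when $k=\lceil p^\gamma\rceil$ with $0<\gamma<1/3$. An ensemble of size $2^k$ saves a factor of about $k^2$ in the number of observations per member, and no design of the members or of the combining rule saves substantially more. Thus, for ensembles of this kind, near uniformity is a real restriction on the problem even when one rectangle separates the classes. The feedback used by boosting and by uniformity forcing cannot in general be replaced by polynomially many independent weak classifiers fitted to small subsamples.

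Two questions remain open. When members have fewer than $p^{1/3}$ anchors, our lower and upper bounds on the size needed for constant error do not match. Also, Theorem 1 does not cover a member that evaluates an arbitrarily complex set, built from its own anchors, on the whole training set. Corollary 2 handles this for the rectangles of the SD algorithm, but out-of-bag weighting of general classifiers would need another argument.
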